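# When Predicted Distances Determine Missing Values: Tight Distribution-Free Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance likelihood maximization (Song and Sun, KDD 2020) fills the missing attributes of a tuple by fitting its predicted distances to the best $\kappa$ of $n$ complete tuples. The optimization is NP-hard, and its optimum has no guarantee of being near the true values. We study recovery of the truth, for models linear in the distances on the missing attributes, each attribute being numerical or finite-valued.

Suppose that the models of each tuple combine into one equation with positive weights, which vary between tuples by a bounded factor. We give a polynomial-time convex relaxation with the following guarantee for every data distribution. The probability that the true tuple has top-$\kappa$ residual at most $\eta$, and is still imputed with error above $\varepsilon$, is
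$$O\big(D(n-\kappa+1)/n+D\eta^2/\varepsilon^2\big).$$
The dimension $D$ is a sum over the missing attributes. It is $O(u/\varepsilon)$ for $u$ numerical attributes and $uc$ for $u$ attributes with $c$ values. No method does better, up to a constant factor, on numerical attributes with $\varepsilon\le1/16$ or categorical ones with $1/u\le\varepsilon\le1/8$. For shared models without intercept on numerical attributes, the positivity condition is also necessary.

When the values are intrinsically uncertain, a regularized relaxation converges to the Bayes risk, given unbiased predictions, shared weights and metrics of negative type. Under the same conditions, the exact likelihood maximizer can be almost as bad as guessing.

**KEYWORDS:** Data Imputation; Distance Models; Convex Relaxation; Sample Complexity

## 1 INTRODUCTION

A tuple often loses several attributes at once, and they need not have the same type. Song and Sun [18] address both difficulties by working with distances. They learn regression models that relate the distances between two tuples on different attributes. Their method, DLM, then seeks the filling whose distances to the complete tuples are most likely under these models. They prove that this search is NP-hard and bound the likelihood attained by an approximation.

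Likelihood, however, is a proxy for accuracy. We ask whether accurate distance models lead to accurate values, how many complete tuples this takes, and whether it can be done efficiently.

### 1.1 Challenges

(1) A model constrains only a weighted sum of the distances on the missing attributes. With $u$ attributes missing, exponentially many fillings compete, and the errors on different attributes may cancel.

(2) The complete tuples are not chosen by us. They may all be far from the incomplete tuple. They may also be so correlated that very different fillings have identical distances to all of them. Guarantees that rely on well-conditioned landmarks [3] or well-populated neighborhoods [12] do not cover these cases.

(3) Residuals may be dependent, and the $n-\kappa$ predictions that DLM is meant to discard may be arbitrarily wrong.

### 1.2 Proposal

We allow a probability distribution over the candidates of each attribute, solve a convex program, and round the attributes separately.

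The analysis starts from one observation. A wrong filling is always exposed by its distance to the true tuple, which ought to be zero. If no other tuple exposes it, then the true tuple supplies a direction that the rest of the table lacks. We show that the number of such directions is additive in the attributes, so every table has only a few tuples of this kind.

**Example 1.** *The following stops lie on a route that only heads east or north. With unnormalized distances, they satisfy $\Delta_{\rm Mileage}=\Delta_{\rm East}+\Delta_{\rm North}$.*

| | Mileage | East | North |
|---|---|---|---|
| $t_1$ | 0 | 0 | 0 |
| $t_2$ | 4 | 2 | 2 |
| $t_3$ | 7 | 5 | 2 |
| $t_4$ | 10 | 6 | 4 |
| $t_0$ | 5 | – | – |

*The value equation Mileage = East + North leaves a line of solutions. The distance equation puts $t_0$ at distance 1 from $t_2$ and 2 from $t_3$, which forces $(3,2)$. A stop with Mileage 2 would be ambiguous, since $(2,0)$ and $(0,2)$ fit equally well. Our main theorem limits how often such ambiguity occurs.*

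### 1.3 Contribution

(1) We define the *distance closure*, computable by linear programming. For shared linear models without intercept on numerical attributes, it is exactly the set of attributes that are always recoverable (Proposition 1 and Theorem 4).

(2) For models that combine into a positive equation, we bound the number of wrongly imputed tuples with small residual in any table (Theorem 4). The bound holds for our polynomial-time algorithm and for exact DLM on the combined equation. To our knowledge, it is the first accuracy guarantee for the latter.

(3) We prove a matching lower bound for numerical and for categorical attributes, simultaneously in $u,n,\kappa,\eta$ and in the stated ranges of $\varepsilon$ (Theorem 6).

(4) If all residuals are small, we show that looking up $O(D\log N)$ rows in expectation suffices to impute a table of $N$ rows with no complete tuple (Corollary 7).

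(5) For shared weights and metrics of negative type, we bound the gap to the Bayes risk in terms of the bias of the predictions (Theorem 8). Exact likelihood maximization has no such guarantee (Proposition 9).

The study is theoretical. We take the models as given and do not analyze how they are learned. All proofs are in Appendix A.

## 2 MODELS ON DISTANCES

Consider complete tuples $t_1,\dots,t_n$ and a tuple $t_0$ that misses a set $U$ of $u$ attributes. Write $y=t_0[U]$ for the unknown truth and $x$ for the observed part of $t_0$.

Each attribute $k\in U$ has a metric $\Delta_k\le1$. It is either *numerical*, with domain $[0,1]$ and $\Delta_k(a,b)=|a-b|$, or it has a finite domain with an arbitrary metric. The second case includes a dictionary of strings under normalized edit distance. It also includes *categorical* attributes, on which distinct values are at distance 1.

### 2.1 Distance Models

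Each complete tuple $t$ carries approximate equations, indexed by $p$,
$$\sum_{k\in U}M_{pk}(t)\,\Delta_k(t_0,t)\approx g_p(x,t).\tag{1}$$
The linear models of [18] take this form once the terms on $U$ are moved to the left. We allow arbitrary functions $g_p$.

The models are *shared* if $M(t)$ does not depend on $t$. They have *no intercept* if $g_p(x,t)=0$ whenever $x$ equals the observed part of $t$. In probabilistic statements, $M$ and $g$ are fixed functions, for instance fitted on separate data.

### 2.2 Distance Closure

The *distance closure* of a matrix $M$ is
$$\mathrm{cl}(M)=\{k\in U:\ \text{some vector }\pi\text{ has }\pi^\top M\ge0\text{ and }(\pi^\top M)_k>0\}.$$

**Proposition 1.** *(a) Linear programming finds $\pi$ such that $\pi^\top M$ is positive on $\mathrm{cl}(M)$ and zero elsewhere.*

*(b) Suppose the models are shared and have no intercept, and the attributes in $U$ are numerical. For each $k\in U\setminus\mathrm{cl}(M)$ there are $\varepsilon>0$ and a population satisfying (1) exactly, on which every method errs by at least $\varepsilon$ on attribute $k$ with probability at least $1/2$, for every $n$.*

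**Example 2 (Example 1 continued).** *If East and North are missing, then $M=(1,1)$ and both are in the closure, although $M$ has rank one. If Mileage and East are missing, then $M=(1,-1)$ and the closure is empty.*

From now on, we assume that all $M(t)$ have the same nonempty closure, and we rename it $U$. Part (a) combines the equations of each tuple into one,
$$\sum_{k\in U}a_k(t)\,\Delta_k(t_0,t)\approx h(x,t),\qquad w_k\le a_k(t)\le\chi w_k.\tag{2}$$
Here $w_k>0$ are reference weights with $\sum_kw_k=1$. The equation is scaled to meet the lower bound, and $\chi\ge1$ is an assumed bound on the variation of its weights. Shared models allow $\chi=1$. The *loss* of a filling $z$ is
$$L(z,y)=\sum_{k\in U}w_k\Delta_k(z_k,y_k).$$

### 2.3 Residual and Dimension

Put $h_i=h(x,t_i)$. The residuals of a filling $z$ are
$$e_i(z)=\sum_ka_k(t_i)\Delta_k(z,t_i)-h_i,\qquad \mathrm{res}(z)=\min_{|I|=\kappa}\Big(\frac1n\sum_{i\in I}e_i(z)^2\Big)^{1/2}.$$
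For the equations (2) with equal variances, maximizing the top-$\kappa$ Gaussian likelihood of [18] amounts to minimizing $\mathrm{res}(z)$. We call this minimization, over the full domains, *exact DLM*. Write $B=n-\kappa+1$.

A metric has *negative type* if $\Delta_k(a,b)=\|\Phi_k(a)-\Phi_k(b)\|^2$ for a map $\Phi_k$ into a Hilbert space [17]. Numerical attributes have negative type, with $\Phi_k(a)=\mathbf 1_{[0,a]}\in L^2[0,1]$. So do categorical ones, by mapping the values to orthogonal vectors of length $1/\sqrt2$.

For an attribute of negative type, let $d_k(\delta)$ be the least size of a *$\delta$-net*, a set of values that has a member within $\delta$ of every value. For any other attribute, let $d_k(\delta)$ be its domain size. The *dimension* is
$$D(\delta)=\sum_{k\in U}d_k(\delta).$$
A numerical attribute contributes at most $\lceil1/(2\delta)\rceil$, and an attribute with $c$ values contributes at most $c$.

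## 3 IMPUTATION VIA CONVEX RELAXATION

### 3.1 Fractional Candidates

The candidates of a finite attribute are its whole domain. Those of a numerical attribute are $0$, $1$ and its values in $t_1,\dots,t_n$. A *fractional filling* $\nu=(\nu_k)_{k\in U}$ consists of one distribution on the candidates of each attribute. We extend $\Delta_k$, $L$ and $e_i$ to fractional fillings by taking expectations, so $e(\nu)=(e_i(\nu))_{i\le n}$ is affine in $\nu$.

A numerical value between two consecutive candidates can be *split* into a mixture of these two with the same mean. Splitting preserves its distance to every candidate. Hence some fractional filling has exactly the residuals of $y$.

### 3.2 Algorithm

We replace the top-$\kappa$ selection by a norm that limits the influence of each prediction, in the spirit of Huber's loss [13]:
$$\|v\|_{(\kappa)}=\max\{\langle\alpha,v\rangle:\|\alpha\|_2\le1,\ \|\alpha\|_\infty\le\tau\},\qquad\tau=\frac1{2\sqrt B}.\tag{3}$$

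**Algorithm 1.**

1. Find a fractional filling $\nu$ that minimizes $\|e(\nu)\|_{(\kappa)}$.
2. For each $k\in U$, output a candidate $z_k$ that minimizes $\Delta_k(z_k,\nu_k)$.

By duality, $\|v\|_{(\kappa)}=\min_{v=v'+v''}(\|v'\|_2+\tau\|v''\|_1)$. Step 1 is thus a second-order cone program, solvable in time polynomial in $n$ and the total number of candidates. We treat its solution as exact. For a numerical attribute, Step 2 returns a median, which is a minimizer over all of $[0,1]$.

### 3.3 Performance Analysis

Call $\nu$ *$\eta$-fitting* if $f=e(\nu)-e(y)$ satisfies
$$\|f\|_2^2\le18n\eta^2+3B\|f\|_\infty^2.\tag{4}$$
We apply this definition to ordinary fillings too, viewed as point masses.

**Lemma 2.** *If $\mathrm{res}(y)\le\eta$, then every minimizer in Step 1 and every exact DLM solution is $\eta$-fitting. For every $\nu$, Step 2 gives $L(z,y)\le2L(\nu,y)$.*

A fitting solution may be far from the truth, as in Example 1. The next lemma shows that this is rare. Take any table of $n+1$ rows, each with a model (2). Let each row in turn play the role of $t_0$, with the other rows complete.

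**Lemma 3.** *Let $\varepsilon>0$, $\eta\ge0$ and $D=D(\varepsilon/(16\chi))$. At most*
$$16\chi^2DB+288\,Dn\eta^2/\varepsilon^2\tag{5}$$
*rows admit an $\eta$-fitting $\nu$ with $L(\nu,y)>\varepsilon/2$.*

**Theorem 4.** *Assume models of the form (2), and let $\varepsilon,\eta,D$ be as in Lemma 3. Let $z$ be the output of Algorithm 1 or of exact DLM. In every table of $n+1$ rows, the number of rows with $\mathrm{res}(y)\le\eta$ and $L(z,y)>\varepsilon$ is at most (5). Consequently, if $t_0,\dots,t_n$ are i.i.d. from any distribution, or merely exchangeable, then*
$$\Pr\big[\mathrm{res}(y)\le\eta,\ L(z,y)>\varepsilon\big]\le16\chi^2D\,\frac{n-\kappa+1}{n+1}+288D\,\frac{\eta^2}{\varepsilon^2}.$$

Algorithm 1 uses neither $\eta$ nor $\varepsilon$, so the bound holds for all their values at once. If the models are valid only within blocks defined by the observed attributes, the theorem can be applied to each block.

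**Corollary 5.** *Let the tuples be i.i.d., let $\kappa=n$, and let $\bar\eta^2=\mathbb E\,e_1(y)^2$ be the test error of the model. Then*
$$\Pr[L(z,y)>\varepsilon]\le\frac{16\chi^2D}{n+1}+\frac{34\sqrt D\,\bar\eta}{\varepsilon}.$$

For constant $\chi$, this gives the following losses with probability $0.99$:

- $O\big((u\bar\eta^2)^{1/3}+u/n\big)$ for $u$ numerical attributes;
- $O(\bar\eta\sqrt{uc})$ for $u$ attributes with $c$ values, once $n$ exceeds a constant multiple of $uc$.

Taking $\bar\eta=0$ shows that exact shared models recover every attribute in their closure. This is the converse of Proposition 1(b).

### 3.4 Optimality

Theorem 4 is informative only when $\eta$ is below about $\varepsilon/\sqrt D$ and the discarded fraction of the predictions is below about $1/D$. Neither requirement can be removed.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $u\ge8$ and $a_k(t)=w_k=1/u$. Suppose that either*

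- *all missing attributes are numerical and $0<\varepsilon\le1/16$, or*
- *all are categorical with $c\ge2$ values and $1/u\le\varepsilon\le1/8$.*

*Put $D=D(\varepsilon/16)$. For all $n\ge\kappa\ge1$ and $\eta\ge0$, there are a population and linear distance models on which every method has*
$$\Pr\big[\mathrm{res}(y)\le\eta,\ L(z,y)>\varepsilon\big]\ge c_0\min\Big\{1,\ D\frac{n-\kappa+1}{n}+D\frac{\eta^2}{\varepsilon^2}\Big\}.$$
*The method may be randomized, computationally unbounded, and told the population.*

In these settings, solving the NP-hard problem would improve the worst-case guarantee by at most a constant factor.

### 3.5 Tables without Complete Tuples

Suppose every row misses $U$, but a *lookup*, such as a manual inspection, reveals the values and the model of a chosen row. No assumption is made on why the values are missing.

**Corollary 7.** *Let $D=D(\varepsilon/(16\chi))$. Suppose a table has $N\ge2$ rows, and every two distinct rows satisfy (2) within $\eta=\varepsilon/(34\sqrt D)$. A randomized polynomial-time algorithm makes $O(\chi^2D\log N)$ lookups in expectation, and always imputes every other row with loss at most $3\varepsilon/2$.*

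## 4 IMPUTATION WITH UNCERTAIN VALUES

The observed attributes may not determine the missing ones. Residuals then stay large even for the best model. The appropriate target is the *Bayes risk*
$$R^*=\mathbb E\,\min_z\mathbb E[L(z,y)\mid x].$$

In this section, the tuples are i.i.d., $\chi=1$, $\kappa=n$, and all missing attributes have negative type. We also allow noisy predictions $h_i=h(x,t_i)+\zeta_i$. The $\zeta_i$ are independent of each other and of the tuples, with mean zero and variance at most $\sigma^2$. Let $\beta\ge0$ be a known bound on the *bias* of the model:
$$\mathbb E\big(\mathbb E[L(y,t_1)\mid x,t_1]-h(x,t_1)\big)^2\le\beta^2.$$
A model that is correct in conditional mean has $\beta=0$, however large its residuals are.

### 4.1 Regularized Relaxation

Let $\Phi(z)=(\sqrt{w_k}\,\Phi_k(z_k))_{k\in U}$, so that $L(z,z')=\|\Phi(z)-\Phi(z')\|^2$. Let $\Phi(\nu)$ be the mean of $\Phi$ under $\nu$, and put $\hat m=\frac1n\sum_i\Phi(t_i)$.

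**Algorithm 2.** Find a fractional filling that minimizes
$$J(\nu)=\frac1n\sum_{i=1}^ne_i(\nu)^2+4\lambda\|\Phi(\nu)-\hat m\|^2,$$
and round it by Step 2 of Algorithm 1.

This is a convex quadratic program whose coefficients can be computed from the distances and the predictions.

**Theorem 8.** *Under the assumptions of this section, fix $\delta>0$, and put $D=D(\delta)$ and $\lambda=\beta/\sqrt D+\sigma/\sqrt n+1/n$. The output of Algorithm 2 satisfies*
$$\sqrt{\mathbb E\,L(z,y)}\le\sqrt{R^*}+20\Big(\beta\sqrt D+\frac{\sigma D}{\sqrt n}+\frac Dn+\delta\Big)^{1/2}.$$
*In particular, if $\beta=0$, then the risk converges to $R^*$ as $n\to\infty$.*

### 4.2 Comparison with Exact Maximization

Expected distances need not be the distances of any single filling. Exact DLM must explain them by one anyway, and it may corrupt predictable attributes in doing so.

**Proposition 9.** *Let $q=4^d$ with $d\ge1$. There are a population with $q+1$ binary missing attributes and a linear distance model, satisfying the assumptions of this section with $\beta=\sigma=0$, such that $R^*\le5/(4\sqrt q)$, while exact DLM has*
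$$\liminf_{n\to\infty}\mathbb E\,L(z,y)\ge\frac{q-\sqrt q}{2(q+5\sqrt q)}.$$

As $q$ grows, the Bayes risk tends to $0$ and this lower bound tends to $1/2$, the risk of random guessing. Algorithm 2 converges to the Bayes risk on the same populations.

## 5 RELATED WORK

*Distance-based Imputation.* The models and the top-$\kappa$ likelihood come from Song and Sun [18], whose guarantee compares likelihood values. Earlier work imputes with similarity rules [19]. Regression on distances goes back to Cuadras and Arenas [5]. The minimal learning machine [6] predicts distances to reference outputs and then multilaterates. Hämäläinen et al. [9] prove interpolation and universal approximation results for it.

*Landmark-based Recovery.* Arias-Castro, Javanmard and Pelletier [3] bound the error of Euclidean trilateration using the inverse half-width of the landmarks, which is infinite for degenerate data. Theorem 4 has no such factor and instead permits a few exceptional rows. Distance denoising [8, 12] treats the different problem of an unknown geometry. Its sample size depends on the inverse mass of small balls, which can be exponential in $u$ for our domains. Recovery from distance oracles [11] lets the algorithm design the landmarks.

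*Structured Prediction.* Hilbert embeddings of a loss give consistent predictors [4]. El Ahmad et al. [7] sketch the output embedding and obtain rates that depend on its spectral decay. These methods regress the embedding itself. Theorem 8 starts from arbitrary scalar distance predictions, and Theorem 4 also covers finite metrics that are not of negative type.

*Proof Techniques.* Bounding a trace by the rank and the Frobenius norm is classical [1]. Alon and Pudlák [2] combine it with low-rank approximation to bound equilateral sets, and Russo and Van Roy [16] use it for linear bandits. Lemma 3 adapts this idea, with a remainder measured in nuclear norm. Equidistant points also underlie the lower bound of [12]. Corollary 7 follows the sample-and-infer scheme of Kane et al. [14]. The exchangeability step in Theorem 8 follows Mourtada and Rosasco [15].

## 6 CONCLUSIONS

One accurate distance equation with positive weights recovers many missing attributes, for all but a few rows of any table. The number of complete tuples required is additive in the attributes. For numerical and categorical data, a convex relaxation attains the optimal worst-case trade-off between sample size, residual and discarded predictions. With unbiased shared models and metrics of negative type, a regularized relaxation reaches the Bayes risk, which exact likelihood maximization can miss.

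We leave open whether covering numbers can replace domain sizes for metrics that are not of negative type.

## A PROOFS

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We use two standard facts [10]: $\|XY^\top\|_*\le\|X\|_F\|Y\|_F$, and $|\mathrm{tr}(\Pi X)|\le\|X\|_*$ for every orthogonal projection $\Pi$.

### A.1 Proof of Proposition 1

(a) For each $k$, solve the system $\pi^\top M\ge0$, $(\pi^\top M)_k\ge1$, and add up the solutions found. The resulting combination is nonnegative and is positive on $\mathrm{cl}(M)$. It vanishes elsewhere by the definition of the closure.

(b) Let $M_k$ be column $k$ of $M$. By Farkas' lemma, either $Mv'=-M_k$ has a solution $v'\ge0$, or some $\pi$ has $\pi^\top M\ge0$ and $\pi^\top M_k>0$. The second case is excluded. Adding 1 to $v'_k$ and rescaling gives $v\in[0,1]^U$ with $Mv=0$ and $v_k>0$.

Take two equally likely tuples with the same observed part, and with values $0$ and $v$ on $U$. Every distance vector on $U$ is $0$ or $v$, so (1) holds exactly. The truth is independent of everything a method sees. Its error on attribute $k$ is therefore at least $v_k/2$ with probability at least $1/2$. ∎

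### A.2 Proof of Lemma 2

Put $\xi=e(y)$ and $E=\sqrt n\,\eta$. Choose a set $I$ of $\kappa$ indices with $\|\xi_I\|_2\le E$, and let $I^c$ be its complement.

*Step 1 of the algorithm.* Let $\nu$ be a minimizer, $f=e(\nu)-\xi$ and $F=\|f\|_\infty$. Some fractional filling has residuals $\xi$, so
$$\|\xi+f\|_{(\kappa)}\le\|\xi\|_{(\kappa)}\le E+\tau\|\xi_{I^c}\|_1.\tag{6}$$
We claim that $\|f_I\|_2\le3E+\sqrt BF$. We may assume $f_I\ne0$. Define
$$s=\min\Big\{\frac1{2\|f_I\|_2},\frac\tau F\Big\},\qquad\alpha_I=sf_I,\qquad\alpha_{I^c}=\tau\,\mathrm{sign}(\xi_{I^c}).$$
Then $\|\alpha\|_\infty\le\tau$ and $\|\alpha\|_2^2\le\frac14+B\tau^2\le1$. By (3),
$$\|\xi+f\|_{(\kappa)}\ge s\|f_I\|_2^2-E/2+\tau\|\xi_{I^c}\|_1-\tau BF.$$
Comparing with (6) gives
$$2s\|f_I\|_2^2\le3E+\sqrt BF.$$
If $s=1/(2\|f_I\|_2)$, this is the claim. Otherwise $2s=1/(\sqrt BF)$, and
$$\|f_I\|_2^2\le\sqrt BF\,(3E+\sqrt BF)\le(3E+\sqrt BF)^2.$$
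The claim holds in both cases. Hence
$$\|f\|_2^2\le(3E+\sqrt BF)^2+BF^2\le18E^2+3BF^2.$$

*Exact DLM.* An optimum $z$ has a set $I'$ of $\kappa$ indices with $\|e(z)_{I'}\|_2\le E$. On $I\cap I'$, the vector $f=e(z)-\xi$ has norm at most $2E$. There are at most $2B$ other indices. Thus $\|f\|_2^2\le4E^2+2B\|f\|_\infty^2$, which implies (4).

*Rounding.* The value $z_k$ minimizes $\Delta_k(\cdot,\nu_k)$ over the domain. Therefore
$$\Delta_k(z_k,y_k)\le\Delta_k(z_k,\nu_k)+\Delta_k(\nu_k,y_k)\le2\Delta_k(\nu_k,y_k).$$
Multiply by $w_k$ and sum. ∎

### A.3 Proof of Lemma 3

Let $S$ be the set of rows in question, and assume $s=|S|>0$. For $j\in S$, let $y_j=t_j[U]$, and choose an $\eta$-fitting $\nu_j$ with $\ell_j=L(\nu_j,y_j)>\varepsilon/2$. Define
$$f_j(t)=\sum_ka_k(t)\big(\Delta_k(\nu_j,t)-\Delta_k(y_j,t)\big),\qquad G_{ji}=\frac{f_j(t_i)}{\ell_j}\quad(i,j\in S).$$

*The trace is large.* Since $\Delta_k(y_j,t_j)=0$ and $a_k(t_j)\ge w_k$, we have $f_j(t_j)\ge\ell_j$. Hence $\mathrm{tr}\,G\ge s$.

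*The Frobenius norm is small.* The triangle inequality gives $|f_j(t)|\le\chi\ell_j$ for every $t$. The vector $(f_j(t_i))_{i\ne j}$ is the vector $f$ in (4). Adding the diagonal entry,
$$\sum_{i\in S}G_{ji}^2\le\chi^2+3B\chi^2+\frac{18n\eta^2}{\ell_j^2}\le K,\qquad K:=4B\chi^2+\frac{72n\eta^2}{\varepsilon^2}.$$
Thus $\|G\|_F^2\le sK$.

*The matrix is close to low rank.* Put $\delta=\varepsilon/(16\chi)$, and write $G=\sum_kG^{(k)}$ with one term for each attribute.

If attribute $k$ is not of negative type, then column $i$ of $G^{(k)}$ is $a_k(t_i)$ times a vector that depends only on the value of $t_i$ on $k$. So $\mathrm{rank}\,G^{(k)}\le d_k(\delta)$.

Otherwise, take a smallest $\delta$-net, and translate $\Phi_k$ so that one net point maps to $0$. The images of the net span a space $V_k$ of dimension at most $d_k(\delta)-1$. Denote components in $V_k$ and $V_k^\perp$ by $\parallel$ and $\perp$. Every value $a$ has $\|\Phi_k^\perp(a)\|\le\sqrt\delta$.

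Let $\theta_j$ be the mean of $\Phi_k$ under $\nu_j$, minus $\Phi_k(y_j)$. Then $\|\theta_j^\perp\|\le2\sqrt\delta$. Expanding the squared norms,
$$\Delta_k(\nu_j,t)-\Delta_k(y_j,t)=c_j-2\langle\theta_j^\parallel,\Phi_k^\parallel(t)\rangle-2\langle\theta_j^\perp,\Phi_k^\perp(t)\rangle,$$
where $c_j$ does not depend on $t$. Scaling rows and columns does not increase rank, so the first two terms contribute a matrix of rank at most $d_k(\delta)$ to $G^{(k)}$. The last term contributes the matrix with entries
$$\big\langle-2\theta_j^\perp/\ell_j,\ a_k(t_i)\Phi_k^\perp(t_i)\big\rangle.$$
The two vectors have norms at most $8\sqrt\delta/\varepsilon$ and $\chi w_k\sqrt\delta$. This matrix therefore has nuclear norm at most $8s\chi w_k\delta/\varepsilon=sw_k/2$.

Summing over $k$ gives $G=G'+G''$ with $\mathrm{rank}\,G'\le D$ and $\|G''\|_*\le s/2$.

*Conclusion.* Let $\Pi$ be the orthogonal projection onto the column space of $G'$. Then
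$$s\le\mathrm{tr}\,G=\mathrm{tr}(\Pi G)+\mathrm{tr}\big((\mathrm{Id}-\Pi)G''\big)\le\sqrt{D}\sqrt{sK}+s/2.$$
Hence $s\le4DK$, which is (5). ∎

### A.4 Proofs of Theorem 4 and Corollary 5

By Lemma 2, a row with $\mathrm{res}(y)\le\eta$ and $L(z,y)>\varepsilon$ belongs to the set $S$ counted in Lemma 3. Membership in $S$ does not depend on the order of the rows. Under exchangeability, $\Pr[0\in S]=\mathbb E|S|/(n+1)$. This proves the theorem.

For $\kappa=n$ we have $\mathbb E\,\mathrm{res}(y)^2=\bar\eta^2$. By Markov's inequality, every $\eta>0$ gives
$$\Pr[L(z,y)>\varepsilon]\le\frac{16\chi^2D}{n+1}+\frac{288D\eta^2}{\varepsilon^2}+\frac{\bar\eta^2}{\eta^2}.$$
The infimum over $\eta$ of the last two terms is $2\sqrt{288D}\,\bar\eta/\varepsilon\le34\sqrt D\,\bar\eta/\varepsilon$. ∎

### A.5 Proof of Theorem 6

We first construct $Q=\Omega(D)$ fillings, divided into groups of at least four, and one further filling $o$ that forms its own group. They have two properties:

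- (P1) Distinct fillings in one group are at distance $\rho$ under $L$, where $2\varepsilon<\rho\le8\varepsilon$.
- (P2) The distance between fillings in different groups depends only on the two groups.

For a power of two $\ell\ge8$, let $\mathcal H_\ell\subset\{0,1\}^\ell$ consist of the $\ell-1$ nonzero words of the Hadamard code. Each word has $\ell/2$ ones, and any two differ in $\ell/2$ positions. In both constructions, $o$ is the all-zero filling.

*Numerical attributes.* Let $\ell$ be the largest power of two that is at most $u$. Put $T=\lceil1/(8\varepsilon)\rceil-1$, so that $1/(16\varepsilon)\le T<1/(8\varepsilon)$. Group $g\in\{1,\dots,T\}$ has one filling for each $\omega\in\mathcal H_\ell$. It has value $(g-1+\omega_k)/T$ on attribute $k\le\ell$, and $0$ on the others.

Within a group, the distance is $\rho=\ell/(2uT)\in(2\varepsilon,8\varepsilon]$. For $g<g'$, each filling in group $g$ is coordinatewise at most each filling in group $g'$. Since all words have equal weight, their distance is $\ell(g'-g)/(uT)$. The distance from group $g$ to $o$ is $\ell(g-\frac12)/(uT)$. Finally, $Q=T(\ell-1)\ge u/(37\varepsilon)$, while $D\le9u/\varepsilon$.

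*Categorical attributes.* Name the values $0,\dots,c-1$. Let $\ell$ be the power of two in $(4\varepsilon u,8\varepsilon u]$, so that $8\le\ell\le u$. Choose $\lfloor u/\ell\rfloor$ disjoint blocks of $\ell$ attributes. A group is specified by a block and an integer $0\le b<\lfloor c/2\rfloor$. For each $\omega\in\mathcal H_\ell$, it contains the filling with values $2b+\omega_k$ on the block and $0$ elsewhere.

Within a group, $\rho=\ell/(2u)\in(2\varepsilon,4\varepsilon]$. Two groups on the same block differ on all of that block. A filling has $\ell/2$ nonzero values if $b=0$, and $\ell$ otherwise. These counts determine its distance to $o$ and to the groups on other blocks. Finally, $Q=\lfloor u/\ell\rfloor\lfloor c/2\rfloor(\ell-1)\ge uc/7$, while $D\le uc$.

*The population.* Put
$$s=n-\kappa+\lfloor n\eta^2/\rho^2\rfloor,\qquad p=\min\{1,\ Q(s+1)/(2n)\}.$$
A tuple has filling $o$ with probability $1-p$. Otherwise its filling is uniform among the other $Q$. Its observed attributes are the binary indicators of the groups.

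For tuples in different groups, the model predicts the distance in (P2). Within a group it predicts $\rho$, except that it predicts $0$ for two copies of $o$. For fixed $t$, each indicator in $x$ is an affine function of its distance to the same indicator in $t$. The model is therefore linear in the distances. By (P1) and (P2), $e_i(y)=0$ unless $t_i[U]=y\ne o$, in which case $|e_i(y)|=\rho$.

*The error.* Condition on $y\ne o$. The number of complete tuples with filling $y$ has mean $np/Q\le(s+1)/2$. By Markov's inequality, it is at most $s$ with probability at least $1/2$. In that event, discarding the $n-\kappa$ largest residuals gives $\mathrm{res}(y)\le\eta$.

Given everything the method sees, $y$ is uniform in its group. Since $\rho>2\varepsilon$, the output is within $\varepsilon$ of at most one member of that group. So $L(z,y)\le\varepsilon$ with probability at most $1/4$.

The event in the theorem thus has probability at least $p(1/2-1/4)=p/4$. The result follows from $Q=\Omega(D)$ and $s+1\ge\max\{B,\ n\eta^2/(64\varepsilon^2)\}$. ∎

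### A.6 Proof of Corollary 7

Put $n=\kappa=\lceil64\chi^2D\rceil$, and proceed in rounds. If at most $n$ rows remain, look them all up and stop. Otherwise, look up $n$ remaining rows chosen uniformly at random, and remove them. For every other remaining row, form the polytope
$$\mathcal K=\{\nu:|e_i(\nu)|\le\eta\text{ for each of the }n\text{ chosen rows}\}.$$
Round any point of $\mathcal K$ to a filling $z$. Accept $z$ and remove the row if $\max_{\nu'\in\mathcal K}L(z,\nu')\le3\varepsilon/2$. This test is a linear program.

The split version of $y$ lies in $\mathcal K$ and has the same distance to $z$ as $y$ does. Every accepted filling therefore has loss at most $3\varepsilon/2$.

Suppose that every $\nu\in\mathcal K$ has $L(\nu,y)\le\varepsilon/2$. Then $L(z,y)\le\varepsilon$ by Lemma 2, and the triangle inequality shows that $z$ is accepted.

Every $\nu\in\mathcal K$ is $\eta$-fitting, because $\|e(\nu)-e(y)\|_\infty\le2\eta$. The chosen rows and one further uniformly random remaining row are exchangeable. By Lemma 3, that row is rejected with probability at most $1/4+288/34^2<1/2$.

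Each round thus at least halves the expected number of remaining rows. More than $r$ rounds occur with probability at most $N2^{-r}$, so the expected number of rounds is $O(\log N)$. Each round makes at most $n$ lookups, and there are never more than $N$ rounds. ∎

### A.7 Proof of Theorem 8

Let $P=(P_k)$ be the conditional marginals of $y$ given $x$, and let $\nu$ minimize $J$.

*Comparison with $P$.* Splitting the numerical values under $P$ gives a fractional filling with the same residuals. On $\Phi_k(P_k)\in L^2[0,1]$, splitting acts by averaging over the intervals between consecutive candidates. This is an orthogonal projection that fixes the corresponding component of $\hat m$, so it does not increase the penalty. Hence $J(\nu)\le J(P)$.

*A deterministic inequality.* Write $\Phi_i=\Phi(t_i)$, and put
$$\theta=\Phi(\nu)-\Phi(P),\qquad\alpha=\Phi(P)-\hat m,$$
$$C=\frac1n\sum_{i=1}^n(\Phi_i-\hat m)\otimes(\Phi_i-\hat m),\qquad A=C+\lambda\,\mathrm{Id}.$$
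Let $f_i=e_i(\nu)-e_i(P)$, with mean $\bar f$. Expanding the squared norms gives $f_i=\bar f-2\langle\theta,\Phi_i-\hat m\rangle$. Therefore
$$Q:=\frac1n\sum_if_i^2+4\lambda\|\theta\|^2=\bar f^2+4\langle\theta,A\theta\rangle.$$
We have $e_i(P)=b_i-\zeta_i$, where $b_i=L(P,t_i)-h(x,t_i)$ and $\mathbb E\,b_i^2\le\beta^2$. The inequality $J(\nu)\le J(P)$ reads
$$Q\le-\frac2n\sum_if_ib_i+\frac2n\sum_if_i\zeta_i-8\lambda\langle\theta,\alpha\rangle.$$
Let $\bar\zeta$ be the mean of the $\zeta_i$, and let $g=\frac1n\sum_i\zeta_i(\Phi_i-\hat m)$. Then $\frac1n\sum_if_i\zeta_i=\bar f\bar\zeta-2\langle\theta,g\rangle$. Define $X,Z,W\ge0$ by
$$X^2=\frac1n\sum_ib_i^2,\qquad Z^2=\bar\zeta^2+\langle g,A^{-1}g\rangle,\qquad W^2=\langle\alpha,A^{-1}\alpha\rangle.$$
Applying Cauchy–Schwarz to each term gives $Q\le\sqrt Q\,(2X+2Z+4\lambda W)$. Since $4\lambda\|\theta\|^2\le Q$,
$$\|\theta\|^2\le\frac{3(X^2+Z^2)}\lambda+12\lambda W^2.\tag{7}$$

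*A trace bound.* Let $\Pi$ project onto the direct sum of the spaces $V_k$ of Section A.3, constructed at the present $\delta$. Its rank is at most $D-1$, and $\|(\mathrm{Id}-\Pi)\Phi(z)\|^2\le\delta$ for all $z$.

Let $S$ be the scatter operator of $r$ embedded tuples, that is, the sum of their centered outer products. Centering only decreases a sum of squared norms, so the trace of $S$ on the kernel of $\Pi$ is at most $r\delta$. For $\gamma>0$, the operator $S(S+\gamma\,\mathrm{Id})^{-1}$ is bounded above by both $\mathrm{Id}$ and $S/\gamma$. Using the first bound on the range of $\Pi$ and the second on its kernel,
$$\mathrm{tr}\big(S(S+\gamma\,\mathrm{Id})^{-1}\big)\le D-1+r\delta/\gamma.\tag{8}$$

*The noise term.* By independence, and by (8) with $S=nC$ and $\gamma=n\lambda$,
$$\mathbb E\,Z^2\le\frac{\sigma^2}n\big(1+\mathbb E\,\mathrm{tr}(CA^{-1})\big)\le\lambda^2(D+\delta/\lambda).$$

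*The term $W$.* Put $v=\Phi(y)-\hat m$. Given $x$ and the complete tuples, $\alpha$ is the conditional mean of $v$. Jensen's inequality gives $\mathbb E\,W^2\le\mathbb E\langle v,A^{-1}v\rangle$.

Let $\bar m$ and $S$ be the mean and the scatter operator of all $n+1$ tuples. Then
$$S=nC+\frac n{n+1}\,v\otimes v,\qquad v=\frac{n+1}n\big(\Phi(y)-\bar m\big).$$
Since $\|v\|\le1\le n\lambda$, we have $S+n\lambda\,\mathrm{Id}\preceq2nA$. Hence $A^{-1}\preceq2n(S+n\lambda\,\mathrm{Id})^{-1}$. Exchangeability and (8) give
$$\mathbb E\,W^2\le\frac{2(n+1)}n\,\mathbb E\,\mathrm{tr}\big(S(S+n\lambda\,\mathrm{Id})^{-1}\big)\le4(D+2\delta/\lambda).$$

Substituting these bounds and $\mathbb E X^2\le\beta^2$ into (7),
$$\mathbb E\|\theta\|^2\le\frac{3\beta^2}\lambda+51\lambda D+99\delta\le100\Big(\beta\sqrt D+\frac{\sigma D}{\sqrt n}+\frac Dn+\delta\Big).\tag{9}$$

*Rounding.* Every filling $z'$ has $L(z',P)=\|\Phi(z')-\Phi(P)\|^2+V$, where $V\ge0$ does not depend on $z'$. The analogous identity for $\nu$ shows that the output $z$ minimizes $\|\Phi(z)-\Phi(\nu)\|$ over all fillings. For a Bayes filling $z^*$, it follows that
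$$\|\Phi(z)-\Phi(P)\|\le\|\Phi(z^*)-\Phi(P)\|+2\|\theta\|.$$
The map $a\mapsto\sqrt{a^2+V}$ is increasing and 1-Lipschitz for $a\ge0$. Thus
$$\sqrt{L(z,P)}\le\sqrt{L(z^*,P)}+2\|\theta\|.$$
Given $x$, the truth $y$ is independent of $z$, so $\mathbb E\,L(z,P)=\mathbb E\,L(z,y)$. Minkowski's inequality and (9) prove the bound.

If $\beta=0$, then $\lambda$ does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves convergence. ∎

### A.8 Proof of Proposition 9

Take the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, and let $H$ be its $d$-th tensor power. Its rows $H_1,\dots,H_q\in\{\pm1\}^q$ are orthogonal, and all its row and column sums equal $\sqrt q$.

A tuple has one observed categorical attribute $j$, uniform on $\{1,\dots,q\}$. Its missing part is $(s,H_j)$, where the sign $s$ is independent of $j$ and equals $1$ with probability $3/4$. On signs, the distance is $\Delta(a,b)=(1-ab)/2$. Put $\Lambda=q+5\sqrt q$. The attribute $s$ has weight $5\sqrt q/\Lambda$, and every other missing attribute has weight $1/\Lambda$.

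For a complete tuple $t=(i,s',H_i)$, let the model predict the conditional mean of the distance,
$$h(j,t)=\frac1\Lambda\Big(\frac q2\,\mathbf 1[j\ne i]+5\sqrt q\,\Big(\frac12-\frac{s'}4\Big)\Big).$$
This is linear in the observed distance, with an intercept that depends on $t$. It has $\beta=0$, and the variance of its residual is the same for every $t$. The Bayes filling is $(1,H_j)$, so $R^*=5\sqrt q/(4\Lambda)\le5/(4\sqrt q)$.

Consider a filling $(z_0,z)$, and put $a=z_0-\frac12\in\{\frac12,-\frac32\}$. Its residual at $t$ is
$$e=-\frac1{2\Lambda}\big(\langle z-H_j,H_i\rangle+5\sqrt q\,as'\big).$$
For a random $t$, we have $\mathbb E\,H_iH_i^\top=\mathrm{Id}$, $\mathbb E\,H_i=\mathbf 1/\sqrt q$ and $\mathbb E\,s'=\frac12$. Hence
$$4\Lambda^2\,\mathbb E\,e^2=25qa^2+\sum_{k=1}^q\big((z_k-H_{jk})^2+5a(z_k-H_{jk})\big).$$
The $k$-th summand is $0$ if $z_k=H_{jk}$, and $4-10aH_{jk}$ otherwise. Since $10|a|\ge5$, its unique minimizer is $z_k=-\mathrm{sign}(a)$.

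Every minimizer of $\mathbb E\,e^2$ is therefore constant on the last $q$ attributes. Since $H_j$ has sum $\sqrt q$, such a filling differs from $H_j$ in at least $(q-\sqrt q)/2$ of them.

There are finitely many fillings and values of $j$. By the law of large numbers, with probability tending to one, every exact DLM solution minimizes $\mathbb E\,e^2$. Its loss is then at least $(q-\sqrt q)/(2\Lambda)$. ∎
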